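# Distributed Inference in Tree Networks with Local Collaboration: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a perfect tree of fixed degree $N$ and height $K$ whose leaves make conditionally i.i.d. observations. Every node sends one bit over an error-free link, after sharing the bits it has collected with the nodes at most $r$ positions away on its level. We show that the critical collaboration radius is $r_K=\frac{N-1}{4N}\log_2K$. For classification among $M\le 2^N$ classes with finite pairwise $\chi^2$-divergences, the optimal error exponent tends to zero if $r\le(1-\varepsilon)r_K$, and tends to that of the parallel topology if $r\ge(1+\varepsilon)r_K$. For estimation of a Gaussian mean, the largest Fisher information per sensor at a prescribed parameter value has the same threshold. For fixed $r$, both quantities decay exponentially in $K$. As $r\to\infty$, the decay rate is $4^{-(1+o(1))W}$, where $W=2rN/(N-1)$. The converse bounds hold for arbitrary processing rules. The matching schemes spread the digits of a running sum over interleaved, overlapping trees.

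## I. Introduction

The sensors of a bandwidth-limited network report quantized data, from which a fusion center (FC) must infer the state of a phenomenon. The problem is well understood for the parallel topology, in which each of $n$ sensors sends a bit directly to the FC. In detection and classification, the error probability decays exponentially in $n$, and the optimal exponent is known [2]. Simple fault-tolerant rules can be obtained from error-correcting codes [3]. In estimation of a Gaussian mean, a well-placed threshold retains a fraction $2/\pi$ of the Fisher information [4].

Large networks usually relay their data through a tree. Trees of bounded height can match the Neyman–Pearson exponent of the parallel topology [5], but trees of fixed degree cannot match its Bayesian performance. With one-bit messages, their error probability decays only subexponentially [6], [7]. Kanoria and Montanari [6] proved this for all one-bit rules and for a class of rules with larger alphabets. They asked which networks of moderate degree allow exponential decay, and left graphs with loops open.

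Kailkhura, Vempaty, and Varshney [1] studied classification and estimation in one-bit trees. Their estimation scheme has a *collaboration* step, in which each node shares the bits collected from its successors with every other node of its level. With this step, each node just above the leaves hears all the sensors, which is the burden that a tree is meant to avoid. It is therefore natural to ask how much collaboration is needed. Overlapping inputs have been studied for the exact computation of majority [9] and for the expressive power of convolutional networks [10]. To the best of our knowledge, the amount of overlap required for statistical efficiency has not been determined.

In this paper, we determine it to first order when collaboration is limited to a radius $r$ and only the leaves sense. Define

$$W=\frac{2rN}{N-1},\qquad r_K=\frac{N-1}{4N}\log_2K .$$

The number $W$ is essentially the number of nodes of one level that a sensor can influence, and $4^W=K$ when $r=r_K$. For large $r$, we show that a deep network loses a fraction $4^{-(1+o(1))W}$ of its performance per level under the best rules. This holds for the error exponent of $M$-ary classification, when $M\le2^N$ and the pairwise $\chi^2$-divergences are finite. It also holds for the Fisher information about a Gaussian mean at a prescribed point. Thus a radius of order $\log\log n$ does asymptotically as well as full collaboration, and the leading constant in $r_K$ cannot be reduced.

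The main difficulty is in the schemes. Disjoint clusters of collaborating nodes can pool only $r+1$ bits, less than half of $W$ for large $r$. Moreover, rounding a mean to $W$ bits at every level loses $2^{-W}$ per level in the worst case, rather than $4^{-W}$. We overcome the first obstacle by interleaving digits, and the second by a differential code whose error is quadratic in the local variation of the data. The code draws on carry-save arithmetic [11] and predictive quantization [12]. Our converse for estimation adapts the use of fourth moments and normal approximation of the score in [8]. Our converse for classification trades off two error costs, as in [6], and uses a buffer of sensors, as in [9].

Section II describes the network and the tools common to both problems. Section III treats classification, and Section IV treats estimation. Section V concludes the paper.

## II. Preliminaries

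### A. General Network Architecture

Consider the perfect tree $T(K,N)$, with $N\ge2$, rooted at the FC. Its $n=N^K$ leaves have height $0$ and make observations $y_1,\dots,y_n$, which are i.i.d. given the phenomenon. Each leaf sends one bit that depends on its observation. The nodes of each level are numbered from left to right, starting at $0$. Node $j$ of height $h\ge1$ *hears* node $i$ of height $h-1$ if

$$\big|\lfloor i/N\rfloor-j\big|\le r ,$$

and it sends one bit that depends on the bits it hears. The FC receives a vector $F\in\{0,1\}^N$. The case $r=0$ is the ordinary tree, and $r\ge n$ is the full collaboration of [1].

The rules may differ from node to node. They may use randomness known to all nodes, including the FC. Both performance criteria below are averages over this randomness, so it suffices to prove the converse bounds for deterministic rules.

### B. Bottlenecks

Let $m=2^{\lfloor W\rfloor+3}$. Let $b$ and $b'$ be the smallest powers of $N$ with $b\ge2^{17}m^4$ and $b'\ge2W+5$.

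**Proposition II.1.** *Let $J$ be the set of leaves of a subtree with at least $bb'$ leaves. Divide $J$ into $bb'$ equal subtrees, called parts. For any deterministic rules, there are a union $A$ of $b$ parts and a function $Y$ of the observations in $J$, taking at most $m$ values, such that $F$ is determined by $Y$ and the observations outside $A$.*

*Proof.* Consider a node of height $h$. At height $i\le h$, its leaves influence only its descendants and $w_i$ further nodes on each side, where $w_0=0$ and $w_{i+1}=\lceil w_i/N\rceil+r$. By induction, $w_i\le1+W/2$.

Choose $h$ so that the subtree of $J$ has $b'$ nodes of height $h$. Let $A$ be the set of leaves of a middle one. Let $Y$ consist of the bits sent by the at most $W+3$ nodes within distance $w_h$ of it. The other bits of height $h$ do not depend on $A$. The bits in $Y$ depend only on leaves of nodes within distance $2w_h\le W+2$ of the middle node, and these leaves lie in $J$. ∎

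Both converse proofs assign a weight $\nu_i$ to each subtree with $(bb')^i$ leaves, where

$$\nu_0=1,\qquad \nu_{i+1}=\Big(bb'-\frac{b}{128m^2}\Big)\nu_i. \tag{1}$$

Let $\nu$ be the sum of the weights of the largest such subtrees of $T(K,N)$. Both $b'$ and $\log(bb')$ are $O(W+1)$. Hence, for some $c_0>0$ depending only on $N$,

$$1\le\nu\le n,\qquad \nu\le2n\exp\Big(-\frac{c_0K4^{-W}}{(W+1)^2}\Big). \tag{2}$$

### C. The Interleaved Digit Code

Write the leaf bits as $\pm1$, and let $S$ be their sum. We describe a code for approximating $S$. Fix $0<\varepsilon<1/2$ and let $r\to\infty$. In the construction and analysis of the code, constants depend only on $N$ and $\varepsilon$ unless indicated otherwise.

Let $\sigma$ be the largest power of $N$ not exceeding $\varepsilon r/(5N)$. Let $R$ be the largest multiple of $N-1$ with $(R+1)\sigma\le r$, and put

$$\omega=\frac{RN}{N-1},\qquad P=2\omega-1 .$$

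Then $R$ is bounded, $P\ge3$ is coprime to $N$, and $P\sigma\ge W-5N\sigma\ge(1-\varepsilon)W$. Let $s$ be the smallest integer power of $N$ with $s\ge2^{-(1-\varepsilon)P\sigma}$. The code is used for heights

$$K\le L:=\lfloor4^{(1-2\varepsilon)W}\rfloor .$$

For large $r$, this implies $K\le(\sigma s)^{-2}$.

*Cells.* Divide every level with at least $\sigma$ nodes into *cells* of $\sigma$ consecutive nodes. Every node of cell $p$ hears every node of cell $q$ on the level below if $|\lfloor q/N\rfloor-p|\le R$. A cell therefore acts as one node with a $\sigma$-bit message. Above the top cell, every node hears the whole level below it. Thus any $N$ bits known to the top cell can be delivered to the FC.

Subtract $\omega$ from all cell indices. Cell $p$ now hears the cells $Np\le q<N(p+2R+1)$. For the moment, let the indices range over $\mathbb Z$. A cell $v$ of height $h$ and index $p$ has *location* $x_v=N^hp$.

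Fix $\ell$ with $N^\ell>\omega$. The cells that can reach cell $p$ in $\ell$ steps are those with

$$N^\ell p\le q<N^\ell(p+1)+2\omega(N^\ell-1).$$

In particular, $v$ can be reached from every cell of height $h-\ell$ located in the closed interval $[x_v,x_v+PN^h]$. We fix one path for each such pair.

*Digits.* For $t\ge1$, a *$t$-cell* is a cell whose location is congruent to $t$ modulo $P$. Its *block* is $[x_v,x_v+PN^h)$. For each $t$, the blocks of a given height partition the line, and each block is the union of $N$ blocks of the preceding height. Digit $t$ is kept by the $t$-cells. Its unit at height $h$ is

$$U_{h,t}=N^{gh}B^{-t},\qquad B=N^{\lfloor\sqrt\sigma\rfloor},$$

where $g$ is an integer constant chosen below. The units grow so quickly with $h$ that no carry into a more significant digit is needed.

*Packets.* A *packet* is an affine function $\pi$ on the real line. At a cell $v$ of height $h$, its two coordinates are its *value* $\pi(x_v)/N^h$ and its *slope*. Its *size* $|\pi|$ is the sum of their absolute values.

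Each cell of height $0$ has an input $z\in[-1,1]$, the average of its $\sigma$ bits. Only finitely many inputs are nonzero. The constant function $z$ is sent to the $1$-cell of height $\ell$ whose block contains the sender. We regard it as a remainder emitted by digit $0$. A cell $v$ of height $h\ge1$ performs four operations for each of its digits $t$.

1. **Add.** It adds the packets addressed to its digit $t$, obtaining the *total* $\pi_t(v)$.
2. **Edit.** By adding a constant function, it may set the value of the total to zero, or round it to an adjacent multiple of $U_{h,t}$. Rounding leaves multiples unchanged. The edit rule depends on the task.
3. **Predict** (classification only). This step is performed if $h\equiv t\pmod G$ and $x_v$ is the right endpoint of the block of a $t$-cell $w$ of height $h+\ell$. Here $G>\ell$ is a constant. Let $\pi$ be the edited total. Let $d$ be $\pi(x_v+PN^h)/(PN^h)$, truncated toward zero to a multiple of $\max(U_{h,t},s)$. The *slope packet* $x\mapsto d(x-x_v)$ is subtracted from $\pi$ and sent to digit $t$ of $w$.
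4. **Split.** It truncates both coordinates of what is left toward zero, to multiples of $U_{h,t}$. The result is the *register*, which goes to digit $t$ of the $t$-cell of height $h+1$ whose block contains $x_v$. The *remainder* goes to digit $t+1$ of the $(t+1)$-cell of height $h+\ell$ whose block contains $x_v$.

All slopes are multiples of $s$, and they are all zero if Step 3 is omitted.

*Elementary bounds.* The packets emitted from an edited total have combined size at most three times its size. A remainder has size at most $2U_{h,t}$. Delivery over $i$ levels multiplies a size by at most $P+1$, and refines the grid of the coordinates by a factor $N^i$. Each total is formed from at most $N+1+PN^\ell$ packets.

Hence there is a constant $C_1\ge1$, independent of $g$ and $G$, with the following property. The size of a total is at most $C_1$ times the largest size among the edited totals of the same digit, and the remainders, that contribute directly to it. Choose $g$ with $N^g\ge4C_1$, and put $c_1=N^{-(g+1)\ell}$. For large $B$, induction on $h$ gives

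$$|\pi_t(v)|\le\tfrac12U_{h,t-1},\qquad\text{both coordinates of }\pi_t(v)\text{ lie in }c_1U_{h,t}\mathbb Z . \tag{3}$$

The edited total lies on the same grid and has size at most $U_{h,t-1}$.

*Message lengths.* For each digit, a cell lies on $O(1)$ packet paths, with a constant independent of $G$. By (3), a remainder takes $O(1)$ bits, except that the inputs take $O(\log\sigma)$ bits. In both schemes, we will check that at each height only $O(\sqrt\sigma)$ digits, known in advance, can be nonzero after editing. The remainders then cost $o(\sigma)$ bits per cell, as do flags marking the nonzero coordinates of registers. Each nonzero register coordinate, and each slope packet, costs $\log_2B+O(1)$ bits.

*Read-out.* If $n\le\sigma$, the parents of the leaves hear all the leaves. If $\sigma<n\le\sigma^2$, the cells obtain $S$ exactly by adding along the tree. Otherwise we run the code up to the height $H$ with $N^H=n/\sigma^2$, at which the network has $\sigma$ cells. We replace the $O(N^H)$ inputs nearest to either end by zero, so that no nonzero packet leaves the actual network. This ignores $O(n/\sigma)$ sensors.

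Only edits change the sum of all packets. This sum is therefore the constant function equal to the sum of the inputs and the edits. Each cell of height $H$ evaluates at $0$ the sum of the packets it holds, including those in transit, and truncates the result toward zero. These numbers are added along the tree. The top cell multiplies their sum by $\sigma$ to obtain $\hat S$.

### D. Stability of the Code

Different digits use different blocks. Large packets could therefore conceivably persist while cancelling one another. We show that this does not happen.

Call the inputs and the constants added by edits *sources*. Each source is located at its cell. For a cell $v$ of height $h$, let $I_v=[x_v,x_v+N^h)$, and define:

- $\rho(v)$, the sum of the sources of height at most $h$ located in $I_v$, divided by $N^h$;
- $\delta(v)$, the sum of the absolute changes of value made by the edits at $v$;
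- $\alpha(v)=\sum_t|\pi_t(v)|$;
- $\beta(v)$, the largest $U_{h,t}$ with $\pi_t(v)\neq0$, or zero if there is none.

Let $v^+$ be the next cell to the right of $v$. Put

$$\Omega(v)=\begin{cases}|\rho(v)-\rho(v^+)|+\delta(v)+s&\text{if Step 3 is used,}\\ |\rho(v)|+\delta(v)&\text{otherwise.}\end{cases}$$

At height $0$, we instead set $\alpha=\beta=\Omega=1$ and $\delta=0$, and we regard digit $0$ as nonzero.

Write $h_u$ for the height of a cell $u$. Write $u\prec v$ if $h_u<h_v$ and

$$[x_u,x_u+6PN^{h_u}]\subset[x_v,x_v+6PN^{h_v}].$$

This relation is transitive. It holds for every lower cell $u$ located in $[x_v,x_v+3PN^{h_v}]$. For $f\in\{\alpha,\beta,\Omega\}$, define $f^*=1$ at height $0$, and otherwise

$$f^*(v)=\max_{u\prec v}N^{-\frac34(h_v-h_u)}f(u).$$

By transitivity,

$$N^{-\frac34(h_v-h_u)}f^*(u)\le f^*(v)\qquad\text{for }u\prec v. \tag{4}$$

**Proposition II.2.** *For large $r$, we have $\alpha(v)\le C\,\Omega^*(v)$ at every cell. The constant does not depend on the inputs or on the choice of edits.*

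*Proof.* Call a $t$-cell $v$ of height $h$ *$j$-quiet* for $t$ if all digits $t'<t$ have zero totals at all $u\prec v$ with $h_u\ge h-j$. This forces $h>j$.

*Part 1: a bound at special heights.* If Step 3 is used, call $h$ a *checkpoint* when $h-\ell\equiv t\pmod G$, and put $h_0=h-\ell$. Otherwise every height is a checkpoint, and $h_0=h-1$. Suppose that $h$ is a checkpoint and that $v$ is $j$-quiet, with $j\ge2\ell$. We claim that

$$|\pi_t(v)|\le C\mathcal E,\qquad \mathcal E:=U_{h,t}+\Omega^*(v)+N^{-j/4}\alpha^*(v). \tag{5}$$

Regard a packet as staying at its sender until it is delivered. Packets then never move to the right. Freeze the process just after the edits of height $h_0$. No slope packet of digit $t$ is in transit at this moment.

Let $X$ be the set of locations of $t$-cells of height $h_0$ in $[x_v,x_v+2PN^h]$. For $x\in X$, let $A_x$ be the sum of all packets located strictly to the left of $x$. Let $D_x$ be the sum of those that are edited totals of digit $t$. Let $\Phi(x)$ be the sum of the sources strictly to the left of $x$.

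The difference $A_x(x)-\Phi(x)$ is the sum of $\pi(x)$ over the packets $\pi$ that have crossed $x$. At each height $h'$, only $O(1)$ cells emit such packets. All these cells precede $v$ under $\prec$, and $|\pi(x)|\le CN^{h'}|\pi|$. There are three kinds of packets.

- Registers and slope packets of digit $t$ contribute nothing. Indeed, $x$ is a block endpoint for digit $t$ at every height up to $h_0$. So no register crosses $x$, and a slope packet crosses $x$ only if it starts at $x$, where it vanishes.
- Remainders emitted by digit $t$, and all packets emitted by digits $t'>t$, have combined size $O(U_{h',t})$ per cell, by (3). They contribute $O(N^hU_{h,t})$.
- Packets emitted by digits $t'<t$ come from heights $h-i$ with $i>j$. Their combined size at a cell $u$ is at most $3(\alpha(u)+\delta(u))$. They contribute at most $C\sum_{i>j}N^{h-i}N^{3i/4}(\alpha^*(v)+\Omega^*(v))$.

Thus $A_x(x)=\Phi(x)+O(N^h\mathcal E)$.

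Next consider $A_x-D_x$. The packets to the left of $x_v$ contribute an affine function that does not depend on $x$. By quietness, the other nonzero packets are totals or emissions of digits $t'>t$, or remainders emitted by digit $t$. Their combined size is $O(U_{h,t})$. Hence, for some affine function $\lambda$,

$$D_x(x)=\Phi(x)+\lambda(x)+O(N^h\mathcal E),\qquad x\in X. \tag{6}$$

Let $[x_1,x_2)$ be the block of $v$. Suppose first that Step 3 is omitted. Then $\lambda$ and all packets are constant, and $\Phi(x_2)-\Phi(x_1)=O(N^h\Omega^*(v))$. The total $\pi_t(v)$ equals $D_{x_2}-D_{x_1}$ minus $N$ remainders. This proves (5) in this case.

Now suppose that Step 3 is used. By the definition of $\Omega$, the function $\Phi$ is affine on $X$ up to an error $O(N^h\Omega^*(v))$. So (6) becomes $D_x(x)=\lambda'(x)+O(N^h\mathcal E)$, with $\lambda'$ affine.

For $i=1,2$, let $\psi_i$ be $D_{x_i}$ plus the slope packet emitted at location $x_i$ and height $h_0$. Put $x_i'=x_i+PN^{h_0}\in X$. The choice of slope in Step 3 gives

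$$\psi_i(x_i)=D_{x_i}(x_i),\qquad \psi_i(x_i')=D_{x_i'}(x_i')+O\big(N^h(U_{h,t}+s)\big).$$

The affine function $\psi_i-\lambda'$ is thus $O(N^h\mathcal E)$ at two points a distance $PN^{h-\ell}$ apart. Its size at $v$ is therefore $O(\mathcal E)$. Finally, $\pi_t(v)$ equals $\psi_2-\psi_1$, apart from $O(1)$ remainders and edits of digit $t$ between heights $h_0$ and $h-1$. These have size $O(\mathcal E)$, which proves (5).

*Part 2: removing the unit from the bound.* Let $v$ be $j$-quiet and of any height $h$. Let $i\ge1$ be a constant to be chosen, and assume $j\ge j_0:=i+G+2\ell$. Here we take $G=1$ if Step 3 is omitted. Choose a checkpoint $h_1$ with $h-i-G<h_1\le h-i$.

Above height $h_1$, digit $t$ receives nothing from digit $t-1$ at $v$ or at the cells preceding it. Apart from edits, its largest size grows by a factor of at most $C_1$ per level. Its unit grows by a factor of at least $4C_1$ per level. Applying (5) at height $h_1$, and then (4), gives

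$$|\pi_t(v)|\le C4^{-i}U_{h,t}+C(i)\big(\Omega^*(v)+N^{-j/4}\alpha^*(v)\big),$$

where $C$ does not depend on $i$. Choose $i$ with $C4^{-i}\le c_1/2$. By (3), a nonzero total has size at least $c_1U_{h,t}$, so the first term can be absorbed:

$$|\pi_t(v)|\le C\big(\Omega^*(v)+N^{-j/4}\alpha^*(v)\big). \tag{7}$$

This constant does not depend on $j$.

*Part 3: combining the digits.* Let $t$ be the smallest digit with $\pi_t(v)\ne0$. If $v$ is $j$-quiet for $t$, then (3) bounds $\alpha(v)$ and $\beta(v)$ by $C|\pi_t(v)|$, and (7) applies. Otherwise, $U_{h,t-1}\le N^{(g+1)j}\beta^*(v)$, while $\alpha(v)\le U_{h,t-1}$ and $\beta(v)=U_{h,t-1}/B$. Thus, at every cell and for every $j\ge j_0$,

$$\alpha\le C(\Omega^*+N^{-j/4}\alpha^*)+N^{(g+1)j}\beta^*, \tag{8}$$

$$\beta\le C(\Omega^*+N^{-j/4}\alpha^*)+N^{(g+1)j}\beta^*/B. \tag{9}$$

By (4), the left sides may be replaced by $\alpha^*$ and $\beta^*$. A large constant $j$ in (8) gives $\alpha^*\le C'(\Omega^*+\beta^*)$. Use this in (9), with a larger constant $j$ such that $CC'N^{-j/4}\le1/4$. Since $B\to\infty$, we obtain $\beta^*=O(\Omega^*)$ for large $r$. It follows that $\alpha^*=O(\Omega^*)$, and (8) completes the proof. ∎

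## III. Distributed Classification with Local Collaboration

Consider $M$ hypotheses with positive prior probabilities, where $2\le M\le2^N$. The observation laws $Q_1,\dots,Q_M$ are distinct, and $\chi^2(Q_i\|Q_j)<\infty$ for all $i,j$. The Gaussian classes of [1] satisfy this assumption. Let $P_e(K,r)$ be the infimum of the misclassification probability over all rules, and put

$$E(K,r)=-\frac1n\ln P_e(K,r).$$

### A. Proposed Scheme

We use the code of Section II-C with Step 3. Let $\bar\alpha(v)=\max(\alpha(v),s)$. The edit rule is as follows:

> At cell $v$, set the value of $\pi_t(v)$ to zero whenever $U_{h,t-1}\le\bar\alpha(v)^2/\sigma$.

A cell thus spends bits on slopes between the scales $s$ and $\bar\alpha$, and on values between the scales $\bar\alpha^2/\sigma$ and $\bar\alpha$. The combined logarithmic length of these ranges does not depend on $\bar\alpha$. The error made is quadratic in $\bar\alpha$, and we show that these squares are summable over the levels.

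**Proposition III.1.** *For a suitable constant $G$, large $r$, and $K\le L$, the scheme uses at most $\sigma$ bits per cell. It satisfies $|\hat S-S|\le Cn/\sigma$ for every vector of leaf bits.*

*Proof.* We first analyze the process without a limit on message length. We use the Carleson norm, familiar from harmonic analysis [13]:

$$\|f\|_{[h]}^2=\sup_{v:\,h_v\le h}\ \frac1{|I_v|}\sum_{u:\,I_u\subset I_v}|I_u|f(u)^2 .$$

Put $\Theta=1+2\|\bar\alpha\|_{[h]}^2/\sigma$. The edit rule gives $\delta\le2\bar\alpha^2/\sigma$. Hence, for every $v$ of height at most $h$,

$$|\rho(v)|\le\Theta,\qquad\delta(v)\le\Theta,\qquad\sum_{I_u\subset I_v}|I_u|\delta(u)\le\Theta|I_v| .$$

In particular, $\|\delta\|_{[h]}\le\Theta$.

Fix such a cell $v$. Let $\rho_i$ be the step function on $I_v$ that equals $\rho(u)$ on each $I_u$ of height $i$. Then $\rho_{i+1}$ is obtained by averaging $\rho_i$ over the intervals of height $i+1$ and adding a step function $e_{i+1}$, bounded in absolute value by $\delta$. Orthogonality in $L^2(I_v)$ gives

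$$\|\rho_i-\rho_{i+1}\|^2=\|\rho_i\|^2-\|\rho_{i+1}\|^2+2\langle\rho_{i+1},e_{i+1}\rangle .$$

Let $\Delta(u)$ be the difference between $\rho(u)$ and the value of $\rho$ on the next larger interval containing $I_u$. Summing over $i$ yields

$$\sum_{I_u\subsetneq I_v}|I_u|\Delta(u)^2\le3\Theta^2|I_v|. \tag{10}$$

Suppose that $I_u$ and $I_{u^+}$ both lie in $I_v$. Let $u_l$ and $u_l'$ be the cells $l$ levels higher whose intervals contain them. By the Cauchy–Schwarz inequality,

$$|\rho(u)-\rho(u^+)|^2\le C\sum_{l:\,u_l\ne u_l'}N^{l/2}\big(\Delta(u_l)^2+\Delta(u_l')^2\big).$$

In this sum, $I_u$ is the last interval of its height in $I_{u_l}$, and $I_{u^+}$ is the first in $I_{u_l'}$. Thus $l$ and either of $u_l,u_l'$ determine $u$. Multiply by $|I_u|=N^{-l}|I_{u_l}|$ and sum over $u$. By (10), the result is $O(\Theta^2|I_v|)$.

At each height, only one $u$ has $I_{u^+}$ outside $I_v$. These terms also contribute $O(\Theta^2|I_v|)$. Since $s^2(K+1)\le1$, we conclude that $\|\Omega\|_{[h]}\le C\Theta$ for $h\le H$.

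Next, at positive heights,

$$\Omega^*(w)^2\le\sum_{u\prec w}N^{-\frac32(h_w-h_u)}\Omega(u)^2 .$$

Each $u$ precedes $O(1)$ cells $w$ of height $h_u+i$, and these have $|I_w|=N^i|I_u|$. As $\sum_iN^{-i/2}$ converges, $\|\Omega^*\|_{[h+1]}\le C\|\Omega\|_{[h]}$. Proposition II.2 now gives, with $C_2\ge1$,

$$\|\bar\alpha\|_{[h+1]}\le C_2\big(1+2\|\bar\alpha\|_{[h]}^2/\sigma\big).$$

We have $\|\bar\alpha\|_{[0]}=1$. For $\sigma\ge8C_2^2$, induction gives

$$\|\bar\alpha\|_{[H]}\le2C_2. \tag{11}$$

*Accuracy.* All edits lie in $O(\sigma)$ intervals of height $H$. By (11), the constants they add have total absolute value $O(N^H)$. In the read-out, truncate to multiples of $N^H/\sigma$. This adds an error of at most $N^H$, and the numbers sent have $O(\log\sigma)$ bits. Multiplying by $\sigma$ and allowing for the ignored sensors gives $|\hat S-S|=O(n/\sigma)$.

*Message length.* By (11), $\alpha=O(1)$. If $U_{h,t-1}\le s^2/\sigma$, the edited total is zero, since its value is erased and its slope is a multiple of $s$ smaller than $s$. So only digits with $s^2/(\sigma B)<U_{h,t}\le C$ can be nonzero after editing. There are at most $3P\sigma/\log_2B$ of them for large $r$.

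At any height, slope packets are in transit for only $\ell$ residue classes of digits modulo $G$. They cost at most $C\sigma/G+o(\sigma)$ bits, with $C$ independent of $G$. We choose $G>\ell$ so that $C/G\le\varepsilon/2$.

A register can have a nonzero slope only if $s/(2B)\le U_{h,t}\le2\bar\alpha$. It can have a nonzero value only if $\bar\alpha^2/(\sigma B)<U_{h,t}\le\bar\alpha$. The units used by one cell form a geometric progression of ratio $B^P$. The number of nonzero coordinates is therefore at most

$$\frac{\log(\bar\alpha/s)+\log(\sigma/\bar\alpha)}{P\log B}+O(1)=\frac{\log(\sigma/s)}{P\log B}+O(1).$$

These cost at most $(1-\varepsilon)\sigma+o(\sigma)$ bits. The whole message fits in $\sigma$ bits. ∎

### B. Asymptotic Optimality

We next bound the performance of arbitrary rules.

**Proposition III.2.** *For all $K$ and $r$, we have $-\ln P_e(K,r)\le C\sqrt{n\nu}$. The constant depends only on the class laws and the priors.*

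*Proof.* Draw independent samples from $Q_1^n$ and $Q_2^n$, and fix them. For a word $z\in\{0,1\}^n$, give leaf $i$ its first sample if $z_i=0$ and its second sample if $z_i=1$. Let $f(z)$ be the resulting decision of the FC.

Call two words on a set of leaves *equivalent* if exchanging them never changes $f$, whatever the word on the other leaves. Concatenating equivalent pairs gives an equivalent pair. For $\tau>0$, the *cost* of a pair $(z,z')$ is

$$\tau\cdot\#\{\text{ones in }z\}+\tau^{-1}\cdot\#\{\text{zeros in }z'\}.$$

We claim that, for every $\tau$, each subtree with $(bb')^i$ leaves has an equivalent pair of cost at most $\nu_i$. For a single leaf, use $(0,0)$ or $(1,1)$.

For the induction step, take $J$, $A$ and $Y$ from Proposition II.1, and fix $\tau$. The parts outside $A$ supply an equivalent pair $(w,w')$ of cost at most $(bb'-b)\nu_i$.

Let $\xi=1/(4m)$. On each part of $A$, take the pairs supplied for the parameters $\tau e^{\xi}$ and $\tau e^{-\xi}$, and call them the plus pair and the minus pair. Concatenate all plus pairs, and likewise all minus pairs. Let $X_\pm$ and $Z_\pm$ be the two terms of their costs at $\tau$, divided by $b\nu_i$. With $\Sigma_\pm=X_\pm+Z_\pm$ and $\Delta_\pm=X_\pm-Z_\pm$, we have

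$$\Sigma_\pm\cosh\xi\pm\Delta_\pm\sinh\xi\le1. \tag{12}$$

If either $\Sigma_\pm$ is at most $1-\xi^2/8=1-1/(128m^2)$, the claim follows by concatenation. Otherwise, (12) gives $\Delta_+\le-\xi/8$ and $\Delta_-\ge\xi/8$. Put $\Gamma=\Delta_--\Delta_+\ge\xi/4$. Then (12) also gives $\Sigma_\pm\le1+\xi\Gamma$.

For $p\in\{0,1/m,\dots,1\}$, choose the minus pair on each part independently with probability $p$, and the plus pair otherwise. Each part contributes at most $2/b$ to each normalized cost term, so each term has variance at most $1/b$. Some outcome $(z_p,z_p')$ therefore has both terms within $\sqrt{2/b}\le\xi^2/16$ of their means.

Among the $m+1$ words $(z_p,w)$, two give the same value of $Y$, say those for $p<q$. By Proposition II.1, they are equivalent. Hence $(z_p,w)$ is equivalent to $(z_q',w')$. On $A$, the normalized cost of this pair is at most

$$\max(\Sigma_+,\Sigma_-)-\frac{(q-p)\Gamma}2+\frac{\xi^2}8\le1-\xi\Gamma+\frac{\xi^2}8\le1-\frac{\xi^2}8 .$$

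This proves the claim.

Take $\tau=1$ and concatenate over the whole tree. We obtain words with $f(z)=f(z')$, where $z$ has at most $\nu$ ones and $z'$ has at most $\nu$ zeros. Thus, for every realization of the samples, some such $z$ has $f(z)\ne1$ or some such $z'$ has $f(z')\ne2$.

Let $\eta$ be the larger of the conditional error probabilities of classes $1$ and $2$. Put $\kappa=1+\max_{i,j}\chi^2(Q_i\|Q_j)$. For a fixed word, a change of measure and the Cauchy–Schwarz inequality bound the probability of the corresponding event by $\kappa^{\nu/2}\sqrt\eta$. A union bound gives

$$1\le2(en/\nu)^\nu\kappa^{\nu/2}\sqrt\eta .$$

The result follows because $1\le\nu\le\nu\ln(en/\nu)\le2\sqrt{n\nu}$. ∎

Let $E_\parallel$ be the optimal exponent of the parallel topology with one-bit sensors. We use the following result of Tsitsiklis [2]. If the log-likelihood ratios have finite second moments, then $E_\parallel$ exists as a limit. It is approached arbitrarily closely by dividing the sensors, in fixed proportions, into at most $M(M-1)/2$ groups with one quantizer per group. Our $\chi^2$ assumption implies the moment condition.

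The two propositions lead to the following theorem.

**Theorem III.3.** *Under the assumptions of this section, there are positive constants $c$, $C$ and $K_1$, depending only on $N$, the class laws and the priors, such that the following hold for every $0<\varepsilon<1$.*

*(a) For all $K$ and $r$,*
$$E(K,r)\le C\exp\big(-cK4^{-W}/(W+1)^2\big).$$

*(b) For all sufficiently large $r$ and all $K\ge K_1$,*
$$E(K,r)\ge c\exp\big(-K4^{-(1-\varepsilon)W}\big).$$

*(c) As $K\to\infty$, $E(K,r)\to0$ if $r\le(1-\varepsilon)r_K$, and $E(K,r)\to E_\parallel$ if $r\ge(1+\varepsilon)r_K$.*

*Proof.* Part (a) follows from Proposition III.2 and (2). It implies the first half of (c).

For (b), use the code with $\varepsilon/3$ in place of $\varepsilon$. Fix $j\ge2$ with $N^j\ge M(M-1)/2$. Assign each pair of classes to a different subtree rooted $j$ levels below the FC. Its leaves report the indicator of an event whose probability differs under the two classes. Exact counting over a constant number of levels gives independent decisions with both error probabilities at most $2^{-8}$.

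Divide the rest of the subtree into stages of height $L$, the last of which may be shorter. A stage with $n'$ inputs outputs the sign of $\hat S$. By Proposition III.1, it errs only if at least $n'/4$ inputs are wrong. It therefore maps an error probability $p\le2^{-8}$ to at most $2^{n'}p^{n'/4}\le p^{n'/8}$.

For large $r$, the nodes $j-1$ levels below the FC hear all the pairwise decisions. They forward the $N$-bit label of the class that wins all its tests, if there is one. Thus

$$P_e(K,r)\le M\exp\big(-c'n8^{-\lceil K/L\rceil}\big),$$

which gives (b).

For the second half of (c), we may assume $r=\lceil(1+\varepsilon)r_K\rceil$. Choose the parameter of the code so small that $K\le L$ for large $K$. Take a grouping of the sensors whose parallel exponent is close to $E_\parallel$. The exponent is continuous in the proportions, so we may take each group to be a union of subtrees rooted a fixed number of levels below the FC.

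Apply Proposition III.1 in each of these subtrees, and forward the $O(\log\sigma)$-bit results to the top cell. The class laws are mutually absolutely continuous, so the log-likelihoods of the leaf bits are affine functions of the subtree sums, with bounded slopes. The top cell therefore knows them to within $o(n)$, uniformly over the data. It reports the class with the largest approximate likelihood.

If it selects class $i'$, the likelihood of the leaf bits under any class $i$ is at most $e^{o(n)}$ times that under $i'$. The probability of this error under class $i$ is thus at most $e^{o(n)}$ times the sum, over bit vectors, of the smaller of the two likelihoods. That sum is at most a constant times the parallel error probability. Hence $\liminf E(K,r)\ge E_\parallel$. The reverse bound holds because a parallel FC can simulate the tree. ∎

## IV. Distributed Parameter Estimation with Local Collaboration

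Now let $y_i\sim\mathcal N(\theta,1)$. The FC receives only $N$ bits, so it cannot estimate $\theta$ consistently over a fixed interval. The relevant question is how finely it can resolve a small region around a known point $\theta_0$, as in one zooming step of [1]. We measure this by Fisher information.

Let $I(K,r)$ be the supremum, over all rules, of the Fisher information of $F$ at $\theta_0$, divided by $n$. The rules may depend on $\theta_0$, so we take $\theta_0=0$. For deterministic rules, the Fisher information is

$$\mathbb E\Big[\Big(\mathbb E\big[\textstyle\sum_iy_i\,\big|\,F\big]\Big)^2\Big].$$

### A. Proposed Scheme

Each leaf sends the sign of its observation. We use the code of Section II-C without Step 3. Put $\Lambda=2^{\varepsilon\sigma}$, and let $G'$ be a constant. There are two kinds of edits.

- If $h$ is a multiple of $G'$ and $\alpha(v)>\Lambda N^{-h/2}$, the cell *resets* all its totals to zero.
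- Otherwise, each total with $U_{h,t}\le sN^{-h/2}$ is rounded at random, without bias, to an adjacent multiple of $U_{h,t}$. Each rounding uses fresh randomness.

Negating the leaf bits negates all packets, and $\hat S$, in distribution.

**Proposition IV.1.** *For a suitable constant $G'$, large $r$, and $K\le L$, the scheme uses at most $\sigma$ bits per cell. If the leaf bits are independent and uniform, then $\mathbb E(\hat S-S)^2\le Cn/\sigma$.*

*Proof.* *Message length.* We claim that a nonzero total satisfies

$$sN^{-h/2}/B<U_{h,t}\le C\Lambda N^{-h/2}. \tag{13}$$

The lower bound holds because digit $t-1$ emits no nonzero remainder until its unit exceeds the rounding threshold. For the upper bound, trace a nonzero total backward. One possibility is that it stems from a register of digit $t$ that survived the last reset height. The bound then follows from (3) and the reset rule. The other possibility is that it stems from a remainder emitted by digit $t-1$ at most $G'+\ell$ levels lower. The bound then follows by induction, since $B\to\infty$.

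By (13), the registers cost at most $P^{-1}\log_2(\Lambda/s)+o(\sigma)\le(1-2\varepsilon/3)\sigma+o(\sigma)$ bits. In the read-out, truncate to multiples of $N^{H/2}/\sigma^2$. The numbers sent then have at most $\varepsilon\sigma+o(\sigma)$ bits.

*Moments.* Fix $q\ge4+4P/\varepsilon$, so that $q\ge8$ and $K\Lambda^{1-q/2}\le\Lambda^{-1}$. We show by induction that $\|N^{h/2}\alpha(v)\|_q\le a$ at every reset height, for a constant $a$.

Assume this at the earlier reset heights. The source created by a reset at such a height $h'$ has the form $N^{h'/2}\zeta$, where $\zeta=0$ if the cell is not reset. By symmetry and the induction hypothesis,

$$\mathbb E\zeta=0,\qquad\|\zeta\|_q\le a,\qquad\|\zeta\|_2\le a^{q/2}\Lambda^{1-q/2}.$$

The variable $\zeta$ at a cell depends only on inputs and roundings at the cells preceding it. At a given height, these variables therefore fall into $6P+1$ classes of independent variables.

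Rosenthal's inequality [14] states that independent centered variables satisfy

$$\Big\|\sum\zeta_j\Big\|_q\le C_q\Big(\sum\|\zeta_j\|_2^2\Big)^{1/2}+C_q\Big(\sum\|\zeta_j\|_q^q\Big)^{1/q}.$$

Let $u$ be a cell below the current reset height. The resets $i$ levels below $u$ contribute to $N^{h_u/2}\rho(u)$ a variable of $L^q$-norm at most

$$C\big(a^{q/2}\Lambda^{1-q/2}+aN^{-i/4}\big).$$

The inputs contribute $O(1)$, by Hoeffding's inequality. The roundings form a martingale whose increments at height $h'$ are at most $2sN^{h'/2}$ per cell. They contribute $O(s\sqrt K)=O(1/\sigma)$, by Azuma's inequality. Including $\delta(u)$, we obtain

$$\|N^{h_u/2}\Omega(u)\|_q\le C\big(1+a^{q/2}\Lambda^{-1}+aN^{-(h_u\bmod G')/4}\big).$$

Let $v$ be at the current reset height $h$. There are $O(N^i)$ cells $u\prec v$ of height $h-i$. By Proposition II.2,

$$\|N^{h/2}\alpha(v)\|_q\le C\sum_{i=1}^hN^{-i/4+i/q}\sup_{h_u=h-i}\|N^{h_u/2}\Omega(u)\|_q\le C_3\big(1+a^{q/2}\Lambda^{-1}+aN^{-G'/8}\big).$$

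Here $C_3$ depends on neither $a$ nor $G'$. Take $a=3C_3$, and choose $G'$ with $C_3N^{-G'/8}\le1/3$. For large $r$, the right side is at most $a$. This completes the induction.

*Accuracy.* Apply the same bounds in $L^2$ to the whole network. The sum of all edits has norm

$$O\big((s\sqrt K+\Lambda^{-1})\sqrt{n/\sigma}\big)=O\big(\sqrt n\,\sigma^{-3/2}\big).$$

The read-out error is smaller. After multiplication by $\sigma$, these errors have mean square $O(n/\sigma)$, as does the sum of the ignored bits. ∎

### B. Asymptotic Optimality

**Proposition IV.2.** *For all $K$ and $r$, we have $I(K,r)\le\nu/n$.*

*Proof.* We claim that every subtree with $(bb')^i$ leaves has a function $Z$ of its observations such that

$$\mathbb EZ=0,\qquad\mathbb EZ^2\le\nu_i,\qquad\mathbb EZ^4\le6\nu_i^2,$$

and such that $Z$ and the sum of those observations have the same conditional mean given $F$. For a leaf, take $Z$ to be its observation.

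For the induction step, take $J$, $A$ and $Y$ from Proposition II.1. Let $Z_J$ and $Z_A$ be the sums of the independent variables attached to the parts of $J$ and of $A$. Define

$$Z=\mathbb E[Z_J\mid Y,\ y_{J\setminus A}].$$

Conditioning also on the observations outside $J$ does not change $Z$, and the enlarged conditioning determines $F$. So $\mathbb E[Z|F]=\mathbb E[Z_J|F]$. By Jensen's inequality,

$$\mathbb EZ^4\le\mathbb EZ_J^4\le4(bb'\nu_i)^2\le6\nu_{i+1}^2 .$$

Moreover,

$$\mathbb EZ^2=\mathbb EZ_J^2-\mathbb E\,\mathrm{Var}(Z_A\mid Y,\ y_{J\setminus A}).$$

Let $\tau^2=\mathbb EZ_A^2$. If $\tau^2\le b\nu_i/2$, then already $\mathbb EZ_J^2\le\nu_{i+1}$.

Otherwise, note that each summand of $Z_A$ has third absolute moment at most $\sqrt6\,\nu_i^{3/2}$. The Berry–Esseen inequality for independent summands holds with constant $1$ [15]. It shows that $Z_A$ falls in any given interval of length $\tau/(2m)$ with probability at most $1/(5m)+14/\sqrt b\le1/(2m)$.

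Now fix $y_{J\setminus A}$, which is independent of $Z_A$. The conditional mean of $Z_A$ given $Y$ takes at most $m$ values. With probability at least $1/2$, the variable $Z_A$ is at distance at least $\tau/(4m)$ from all of them. The expected conditional variance is thus at least $\tau^2/(32m^2)\ge b\nu_i/(64m^2)$. This proves the claim.

Add the variables $Z$ of the largest weighted subtrees. Their sum has variance at most $\nu$, and its conditional mean given $F$ is the score of $F$. ∎

Let $D_k$ be the least mean square error of a $2^k$-level quantizer for a standard normal variable. This is the Lloyd–Max distortion, and $D_1=1-2/\pi$ [16]. The results of this section combine as follows.

**Theorem IV.3.** *For the Gaussian model, with the Fisher information evaluated at a prescribed point, the following hold for every $0<\varepsilon<1$.*

*(a) For all $K$ and $r$,*
$$I(K,r)\le2\exp\big(-c_0K4^{-W}/(W+1)^2\big).$$

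*(b) For all sufficiently large $r$ and all $K$,*
$$I(K,r)\ge\frac1{2\pi}\exp\big(-K4^{-(1-\varepsilon)W}\big).$$

*(c) As $K\to\infty$, $I(K,r)\to0$ if $r\le(1-\varepsilon)r_K$, and $I(K,r)\to\frac2\pi(1-D_N)$ if $r\ge(1+\varepsilon)r_K$. The latter is also the limit under full collaboration.*

*Proof.* Part (a) follows from Proposition IV.2 and (2). It implies the first half of (c).

For (b), use the code with $\varepsilon/3$ in place of $\varepsilon$. Divide the tree into $\lceil K/L\rceil$ stages of height at most $L$, with independent randomness in different subtrees. A stage with $n'$ inputs outputs $f=\operatorname{sign}\hat S$, with ties broken by a fair coin.

Suppose the inputs are i.i.d. with mean $\mu$. At $\mu=0$, symmetry gives $\mathbb Ef=0$, and

$$\frac{d}{d\mu}\mathbb Ef=\mathbb E[fS]\ge\mathbb E|S|-2\,\mathbb E|\hat S-S|\ge\tfrac12\sqrt{n'} .$$

Here we used $\mathbb E|S|\ge\sqrt{n'/3}$ and Proposition IV.1. The mean of a leaf bit has derivative $\sqrt{2/\pi}$ at $\theta=0$. By the chain rule, the final bit has Fisher information at least $\frac2\pi n4^{-\lceil K/L\rceil}$. This gives (b).

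For the second half of (c), choose the parameter of the code so that $K\le L$. Send the FC the index of $\hat S/\sqrt n$ under the optimal $2^N$-level quantizer. Proposition IV.1 and the central limit theorem give $\mathbb E\,\mathrm{Var}(S|F)\le(D_N+o(1))n$. The score of the leaf bits is $\sqrt{2/\pi}\,S$. Therefore $\liminf I(K,r)\ge\frac2\pi(1-D_N)$.

Conversely, under any deterministic rules and for any radius, the scores of the leaf bits are independent. Each has variance at most $1-D_1=2/\pi$ and fourth moment at most $3$. Every subsequence thus has a further subsequence along which their sum, divided by $\sqrt n$, converges in law and in second moment to $\mathcal N(0,\tau^2)$, with $\tau^2\le2/\pi$. Since $F$ takes at most $2^N$ values, the expected conditional variance of this normalized sum given $F$ is at least $\tau^2D_N-o(1)$. Hence $\limsup I(K,r)\le\frac2\pi(1-D_N)$. ∎

*Remark.* The two thresholds agree, but the schemes reach them for different reasons. In estimation, the rounding errors are unbiased, so their variances add. In classification, the guarantee must cover exponentially rare data, and the errors are instead charged to the squared local variation of the data.

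## V. Conclusion

We determined how much collaboration a one-bit tree of fixed degree needs. For $M$-ary classification and for local estimation of a Gaussian mean, the critical radius is $\frac{N-1}{4N}\log_2K$. A radius smaller by any fixed factor leaves a vanishing performance per sensor under all rules. A radius larger by any fixed factor performs asymptotically as well as collaboration across entire levels.

The results are asymptotic, and the constants in the code are large. We assumed error-free links, sensing only at the leaves, and collaboration along a line. It remains to find the width of the transition, and the thresholds for noisy links and for planar neighborhoods.
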